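\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sort&compress,comma,square,numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\hat{E}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\Xn}{\mathcal{X}_{n}}
\newcommand{\Yn}{\mathcal{Y}_{n}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\Mgc}{\textnormal{\textsc{MGC}}}
\newcommand{\Hsic}{\textnormal{\textsc{Hsic}}}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\title{\bf A Short Proof of the Consistency of\\ Multiscale Graph Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiscale Graph Correlation (\Mgc) tests independence by searching over $n^2$ nearest-neighbor truncations of the distance correlation. The main theorem of Shen, Priebe and Vogelstein is that the resulting permutation test is valid, and consistent against every dependent distribution with finite second moments. Their argument constructs population local correlations, passes to the limit uniformly over scales, and classifies permutations by their fixed points. We give a proof that needs none of these steps. A variance bound for two fixed matrices, together with the Fourier expansion of an interval, controls all scales of the permuted data at once, so a limit is needed only at the global scale. The proof allows discrete variables and any threshold, and shows that the p-value is almost surely $\mathcal{O}(\log^4 n/n)$ under dependence. The preset lower cutoff on the local variances may also tend to $0$, provided it is of larger order than $\log^2 n/\sqrt{n}$; an example shows that this rate is sharp up to the logarithms.
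\end{abstract}

\section{Introduction}

Let $(x_i,y_i)\in\Real^p\times\Real^q$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$ with distribution $F_{XY}$. We wish to decide between
\begin{align*}
& H_{0}: F_{XY}=F_{X}F_{Y},\\
& H_{A}: F_{XY} \neq F_{X}F_{Y}.
\end{align*}
A test at level $\alpha$ is valid when it rejects with probability at most $\alpha$ under $H_0$, and consistent against an alternative when its rejection probability there tends to $1$.

The distance correlation of Sz\'ekely, Rizzo and Bakirov \cite{SRB07,SR09} vanishes exactly under $H_0$. To gain power against nonlinear relationships, Multiscale Graph Correlation \cite{SPV,eLife} keeps only the $k$ nearest neighbors of each $x_i$ and the $l$ nearest neighbors of each $y_i$, and takes a smoothed maximum of the resulting correlations over $(k,l)$. Its central guarantee is Theorem~8 of Shen, Priebe and Vogelstein \cite{SPV}: the permutation test is valid, and consistent against all alternatives with finite second moments.

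The difficulty is to show that the search over $n^2$ scales does not inflate the statistic on permuted data. In \cite{SPV}, which contains the only earlier proof known to us, a population local correlation is defined at every scale, shown to vanish under independence, and shown to be continuous in the scale (Theorems~1--4 there). The sample versions are then argued to converge uniformly (Theorems~5 and~6). Finally the permutation is conditioned on its number of fixed points, and the permuted sample is treated as asymptotically independent. That step needs further justification, since under $H_A$ the permuted pairs are not \emph{iid}.

For a single statistic, shorter arguments are available. Following Hoeffding \cite{Hoeffding52}, it is enough that the permuted statistic tends to $0$ while the observed one stays away from $0$. Rindt, Sejdinovic and Steinsaltz \cite{RSS} carry this out for the kernel statistic \Hsic, where non-negativity reduces the problem to one expectation. Kim, Balakrishnan and Wasserman \cite{KBW} give a general method based on two permutation moments. Exact permutation variances for the correlation of two matrices go back to Daniels \cite{Daniels} and Mantel \cite{Mantel}, and Friedman and Rafsky \cite{FR} applied such statistics to neighbor graphs. These arguments do not by themselves cover \Mgc: its local covariances can have either sign, and a variance of order $1/n$ does not survive a union bound over $n^2$ scales.

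We keep Hoeffding's outline and handle the maximum by completion, the device behind the P\'olya--Vinogradov inequality \cite[Chapter~12]{IK}. Truncating a matrix by rank is a linear combination of operations that only change the phases of its entries, and the coefficients are dominated by weights that do not depend on the scale and have logarithmic sum. Phases do not affect the Frobenius norm, so one variance bound serves for every scale. The outcome is an inequality of Rademacher--Menshov type that holds for every data set. The ingredients are classical; our contribution is that their combination replaces the local population theory. No result of \cite{SPV} is used. Beyond elementary inequalities, the proof quotes only the characterization of independence by distance covariance and the strong law for U-statistics, both of which are also inputs to \cite{SPV}.

Section~\ref{sec:review} recalls the definitions. Section~\ref{sec:local} states the bound for permuted local covariances and the limit at the global scale. Section~\ref{sec:test} gives the main theorem and discusses the variance cutoff, and Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the whole proof of the main theorem. Appendix~\ref{sec:example}, on which that proof does not depend, contains the counterexample for small cutoffs.

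\section{Distance Correlation and Sample \Mgc}
\label{sec:review}

\subsection{Distance Correlation Review}

Let $X$ and $Y$ have finite second moments, and let $(X',Y')$ and $(X'',Y'')$ be independent copies of $(X,Y)$. Set
\begin{align*}
dCov(X,Y)={}&E(\|X-X'\|\,\|Y-Y'\|)+E\|X-X'\|\;E\|Y-Y'\|\\
&-2E(\|X-X'\|\,\|Y-Y''\|),
\end{align*}
together with $dVar(X)=dCov(X,X)$ and $dCorr(X,Y)=dCov(X,Y)/\sqrt{dVar(X)\,dVar(Y)}$.

\begin{thm*}[{\cite[Theorem~3]{SRB07}, \cite[Theorem~8]{SR09}}]
We have $dCov(X,Y)\geq 0$, with equality exactly when $X$ and $Y$ are independent.
\end{thm*}

In particular, if $X$ and $Y$ are dependent then neither is constant, and $dVar(X)$, $dVar(Y)$ and $dCorr(X,Y)$ are all positive.

\subsection{Sample Local Correlations}

The definitions in the rest of this section are those of \cite{SPV}. Throughout, $n\geq4$, $[n]=\{1,\ldots,n\}$, $\Xn=[x_1,\ldots,x_n]$ and $\Yn=[y_1,\ldots,y_n]$. For complex $n\times n$ matrices, write
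\[
\E(U)=\frac{1}{n(n-1)}\sum_{i\neq j}U_{ij},\qquad
\|U\|^2=\frac{1}{n(n-1)}\sum_{i\neq j}|U_{ij}|^2,
\]
and define the bilinear form
\[
C(U,V)=\frac{1}{n(n-1)}\sum_{i\neq j}U_{ij}V_{ji}-\E(U)\E(V).
\]
Diagonal entries play no role in these quantities.

Let $\tilde A_{ij}=\|x_i-x_j\|$, and let $R^A_{ij}\in[n]$ be the rank of $\tilde A_{ij}$ within column $j$, in increasing order. For $i\neq j$ put
\[
A_{ij}=\tilde A_{ij}-\frac{1}{n-1}\sum_{s=1}^n\tilde A_{sj},\qquad
A^k_{ij}=A_{ij}\,\I(R^A_{ij}\leq k).
\]
Build $\tilde B$, $R^B$, $B$ and $B^l$ from $\Yn$ in the same way. The local covariances and variances are
\[
dCov^{k,l}(\Xn,\Yn)=C(A^k,B^l),\quad dVar^k(\Xn)=C(A^k,A^k),\quad dVar^l(\Yn)=C(B^l,B^l).
\]
Given a preset cutoff $\epsilon_n>0$, the local correlation is
\[
dCorr^{k,l}(\Xn,\Yn)=\frac{dCov^{k,l}(\Xn,\Yn)}{\sqrt{dVar^k(\Xn)\,dVar^l(\Yn)}}
\]
when both variances are at least $\epsilon_n$, and is $0$ otherwise. A constant $\epsilon_n=\epsilon$ is the setting analyzed in \cite{SPV}.

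For a permutation $\sigma$ of $[n]$, let $\Yn^\sigma=[y_{\sigma(1)},\ldots,y_{\sigma(n)}]$ and $V^\sigma_{ij}=V_{\sigma(i)\sigma(j)}$. Reordering a sample reorders its ranks, so
\begin{equation}
\label{eq:perm}
dCov^{k,l}(\Xn,\Yn^\sigma)=C\big(A^k,(B^l)^\sigma\big).
\end{equation}
Ties may be treated by any rule with this property, such as minimal or maximal ranks. Jittering the data beforehand is also allowed, since it only changes the distribution being sampled.

\subsection{Sample \Mgc}

Fix a threshold $\tau_n\geq0$. Among the scales $(k,l)\in[n]^2$ with $dCorr^{k,l}>\max\{\tau_n,dCorr^{n,n}\}$, take the largest connected region of the grid (the union, if several are largest). If it has at least $2n$ elements, Sample \Mgc\ $c^*(\Xn,\Yn)$ is the largest local correlation in it. Otherwise $c^*(\Xn,\Yn)=dCorr^{n,n}(\Xn,\Yn)$.

Thus $c^*$ is one of the local correlations and is never below the global one. For every data set, therefore,
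\begin{equation}
\label{eq:sandwich}
dCorr^{n,n}\;\leq\; c^*\;\leq\;\frac{1}{\epsilon_n}\max_{(k,l)\in[n]^2}|dCov^{k,l}|.
\end{equation}
The proof uses nothing else about the smoothing, so the threshold and the minimal region size are arbitrary.

\section{Local Covariances under Permutation}
\label{sec:local}

\subsection{A Bound for All Scales}

Let $E_\sigma$ and $P_\sigma$ refer to a uniformly random permutation $\sigma$, with the data held fixed. We begin with a crude form of the Daniels--Mantel variance formula.

\begin{lem}
\label{lem:var}
For all complex $n\times n$ matrices $U$ and $V$,
\[
E_\sigma|C(U,V^\sigma)|^2\leq\frac{8}{n}\|U\|^2\|V\|^2.
\]
\end{lem}

Maximizing over the scales costs only a power of $\log n$.

\begin{thm}
\label{thm:max}
For every data set $(\Xn,\Yn)$,
\[
E_\sigma\max_{(k,l)\in[n]^2}|dCov^{k,l}(\Xn,\Yn^\sigma)|^2\leq\frac{8(2+\log n)^4}{n}\|A\|^2\|B\|^2.
\]
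\end{thm}

As the data are arbitrary here, it does not matter whether they were drawn under $H_0$ or $H_A$.

\subsection{Convergence at the Global Scale}

The only limit we need is at $(k,l)=(n,n)$, where the ranks drop out. It is the usual convergence of sample distance covariance \cite{SRB07}, adapted to column centering.

\begin{lem}
\label{lem:global}
For \emph{iid} observations with finite second moments, almost surely $\|A\|$ and $\|B\|$ stay bounded, and
\[
dCov^{n,n}(\Xn,\Yn)\to dCov(X,Y),\quad dVar^n(\Xn)\to dVar(X),\quad dVar^n(\Yn)\to dVar(Y).
\]
\end{lem}

\section{Permutation Test}
\label{sec:test}

\subsection{Validity and Consistency}

The exact p-value, and its estimate from $r$ independent uniform permutations $\sigma_1,\ldots,\sigma_r$, are
\[
\pv_n=P_\sigma\big(c^*(\Xn,\Yn^\sigma)\geq c^*(\Xn,\Yn)\big),\qquad
\hat\pv_n=\frac{1+H}{1+r},
\]
where $H$ counts the indices $b$ with $c^*(\Xn,\Yn^{\sigma_b})\geq c^*(\Xn,\Yn)$. The test rejects when the p-value is at most $\alpha$. We count ties and the observed statistic, as is standard for exact validity. The p-values in \cite{SPV} are written with a strict inequality, which taken literally would reject whenever all permutations give the same value. They are no larger than ours, so the consistency below holds for them too.

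\begin{thm}[{\cite[Theorem~8]{SPV}, with a rate}]
\label{thm:main}
Let the observations be \emph{iid} from $F_{XY}$, let $\alpha\in(0,1)$, and let the thresholds $\tau_n$ be arbitrary.
\begin{description}
\item[(a)] If $X$ and $Y$ are independent, then $P(\pv_n\leq\alpha)\leq\alpha$ and $P(\hat\pv_n\leq\alpha)\leq\alpha$ for all $n$ and $r$.
\item[(b)] Let $X$ and $Y$ be dependent with finite second moments. Let the cutoff be a constant $0<\epsilon<\min\{dVar(X),dVar(Y)\}$, or more generally let
\begin{equation}
\label{eq:cutoff}
\limsup_{n\to\infty}\epsilon_n<\min\{dVar(X),dVar(Y)\},\qquad \frac{\sqrt n\,\epsilon_n}{\log^2 n}\to\infty .
\end{equation}
Then almost surely
\[
\pv_n=\mathcal{O}\Big(\frac{\log^4 n}{n\,\epsilon_n^2}\Big)\to0 .
\]
Consequently $P(\pv_n\leq\alpha)\to1$, and $P(\hat\pv_n\leq\alpha)\to1$ for any fixed or varying $r\geq1/\alpha-1$.
\end{description}
\end{thm}

The condition on $r$ says only that rejection is possible.

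\subsection{Choice of Cutoff}

One sequence, such as $\epsilon_n=n^{-1/3}$, satisfies (\ref{eq:cutoff}) for all alternatives at once. Neither half of (\ref{eq:cutoff}) can be dropped.

The first half keeps the global scale from being discarded, and it has to be strict. To see this, let $X=Y$ be Bernoulli with parameter $\theta\in(0,1/2)$, use minimal ranks, and put $v=\theta(1-\theta)$. Then $dVar^1(\Xn)\to v^2$, while every other local variance equals $4\hat v^2+\mathcal{O}(1/n)$, where $\hat v$ is the empirical version of $v$. If $\epsilon=dVar(X)=4v^2$, then with probability tending to $1/2$ all scales are discarded and $\pv_n=1$.

As for the second half, \cite{SPV} mentions in passing that the smallest positive local variance of the sample could serve as the cutoff. The argument there does not cover this choice, because its uniform convergence is confined to scales whose variances exceed a fixed $\epsilon$. For general distributions the choice in fact destroys consistency.

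\begin{prop}
\label{prop:example}
Use minimal ranks and $\tau_n=0$. Let the cutoff either satisfy $\epsilon_n\leq n^{-1/2}$ or be the smallest positive local variance. There are a non-constant, finitely supported $X$ and a level $\alpha>0$ such that, for $Y=X$,
\[
\limsup_{n\to\infty}P(\pv_n\leq\alpha)<1 .
\]
\end{prop}

\section{Conclusion}
\label{sec:conc}

The consistency of \Mgc\ follows from a finite-sample inequality for permuted data and a law of large numbers at one scale. The inequality never uses that the entries of $A$ and $B$ come from distances, or that $R^A$ and $R^B$ are ranks rather than arbitrary labels in $[n]$. It therefore applies equally to kernels and to other nested families of $n$ graphs. The population local correlations of \cite{SPV} remain useful for describing a dependency, but the test can be justified without them, and we make no claim about their estimation.

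Two questions about very small cutoffs are left open. One is whether the factor $\log^2 n$ in (\ref{eq:cutoff}) can be removed. The other is whether the failure in Proposition~\ref{prop:example} can occur for distributions with densities.

\begin{thebibliography}{99}

\bibitem{SRB07} G.~J. Sz\'ekely, M.~L. Rizzo, and N.~K. Bakirov, ``Measuring and testing dependence by correlation of distances,'' \emph{Annals of Statistics}, vol.~35, pp.~2769--2794, 2007.

\bibitem{SR09} G.~J. Sz\'ekely and M.~L. Rizzo, ``Brownian distance covariance,'' \emph{Annals of Applied Statistics}, vol.~3, pp.~1236--1265, 2009.

\bibitem{SPV} C.~Shen, C.~E. Priebe, and J.~T. Vogelstein, ``From distance correlation to multiscale graph correlation,'' \emph{Journal of the American Statistical Association}, vol.~115, pp.~280--291, 2020. Theorem numbers follow arXiv:1710.09768.

\bibitem{eLife} J.~T. Vogelstein, E.~W. Bridgeford, Q.~Wang, C.~E. Priebe, M.~Maggioni, and C.~Shen, ``Discovering and deciphering relationships across disparate data modalities,'' \emph{eLife}, vol.~8, e41690, 2019.

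\bibitem{Hoeffding52} W.~Hoeffding, ``The large-sample power of tests based on permutations of observations,'' \emph{Annals of Mathematical Statistics}, vol.~23, pp.~169--192, 1952.

\bibitem{RSS} D.~Rindt, D.~Sejdinovic, and D.~Steinsaltz, ``Consistency of permutation tests for HSIC and dHSIC,'' arXiv:2005.06573, 2020.

\bibitem{KBW} I.~Kim, S.~Balakrishnan, and L.~Wasserman, ``Minimax optimality of permutation tests,'' \emph{Annals of Statistics}, vol.~50, pp.~225--251, 2022.

\bibitem{Daniels} H.~E. Daniels, ``The relation between measures of correlation in the universe of sample permutations,'' \emph{Biometrika}, vol.~33, pp.~129--135, 1944.

\bibitem{Mantel} N.~Mantel, ``The detection of disease clustering and a generalized regression approach,'' \emph{Cancer Research}, vol.~27, pp.~209--220, 1967.

\bibitem{FR} J.~H. Friedman and L.~C. Rafsky, ``Graph-theoretic measures of multivariate association and prediction,'' \emph{Annals of Statistics}, vol.~11, pp.~377--391, 1983.

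\bibitem{IK} H.~Iwaniec and E.~Kowalski, \emph{Analytic Number Theory}. American Mathematical Society, 2004.

\bibitem{Serfling} R.~J. Serfling, \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.

\bibitem{BS} T.~B. Berrett and R.~J. Samworth, ``Nonparametric independence testing via mutual information,'' \emph{Biometrika}, vol.~106, pp.~547--566, 2019.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}
\label{sec:proofs}

\subsection*{Lemma~\ref{lem:var}}
\begin{proof}
Let $e$ and $f$ range over the $N=n(n-1)$ ordered pairs of distinct indices. Subtracting $\E(U)$ from the entries of $U$ leaves $C(U,V^\sigma)$ unchanged and does not increase $\|U\|$, so assume $\sum_eU_e=0$. Then $C(U,V^\sigma)=N^{-1}\sum_eU_e\xi_e$, where $\xi_{(i,j)}=V_{\sigma(j)\sigma(i)}$.

Put $\gamma_{ef}=E_\sigma(\xi_e\overline{\xi_f})$. Since $E_\sigma|\xi_e|^2=\|V\|^2$, Cauchy--Schwarz gives $|\gamma_{ef}|\leq\|V\|^2$. By symmetry, $\gamma_{ef}$ takes one common value $\gamma$ whenever $e$ and $f$ share no index. Because $\sum_eU_e=0$, we may subtract this value:
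\[
E_\sigma|C(U,V^\sigma)|^2=\frac1{N^2}\sum_{e,f}U_e\overline{U_f}\,(\gamma_{ef}-\gamma)
\leq\frac{2\|V\|^2}{N^2}\sum_{e,f\text{ share an index}}\frac{|U_e|^2+|U_f|^2}{2}.
\]
Each pair shares an index with at most $4(n-1)$ pairs. The last sum is therefore at most $4(n-1)N\|U\|^2$, and the claim follows.
\end{proof}

\subsection*{Theorem~\ref{thm:max}}
\begin{proof}
Let $\omega=e^{2\pi\mathbf{i}/n}$, and let $s$ and $t$ range over the integers in $(-n/2,n/2]$. Fourier inversion modulo $n$ gives, for $k,m\in[n]$,
\[
\I(m\leq k)=\sum_t\beta_{kt}\,\omega^{tm},\qquad \beta_{kt}=\frac1n\sum_{u=1}^k\omega^{-tu}.
\]
Clearly $|\beta_{k0}|\leq w_0:=1$. For $t\neq0$, summing the geometric series and using $\sin x\geq2x/\pi$ on $[0,\pi/2]$ yields
\[
|\beta_{kt}|\leq\frac{1}{n\sin(\pi|t|/n)}\leq w_t:=\frac1{2|t|}.
\]
The weights $w_t$ do not depend on $k$, and $\sum_tw_t\leq2+\log n$.

Define matrices $U_s$ and $V_t$ with entries $A_{ij}\omega^{sR^A_{ij}}$ and $B_{ij}\omega^{tR^B_{ij}}$. Then
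\[
A^k=\sum_s\beta_{ks}U_s,\qquad B^l=\sum_t\beta_{lt}V_t,\qquad \|U_s\|=\|A\|,\qquad\|V_t\|=\|B\|.
\]
By (\ref{eq:perm}) and bilinearity, for every $\sigma$,
\[
\max_{k,l}|dCov^{k,l}(\Xn,\Yn^\sigma)|\leq\sum_{s,t}w_sw_t\,|C(U_s,V_t^\sigma)|.
\]
By Lemma~\ref{lem:var} and the triangle inequality in $L^2(P_\sigma)$, the right side has $L^2$ norm at most $(2+\log n)^2\sqrt{8/n}\,\|A\|\|B\|$.
\end{proof}

\subsection*{Lemma~\ref{lem:global}}
\begin{proof}
Centering a column does not increase its sum of squares, so $\|A\|^2\leq\|\tilde A\|^2\leq\frac4n\sum_i\|x_i\|^2$. This is almost surely bounded by the strong law, and likewise for $B$.

Let $a_j=\frac1{n-1}\sum_s\tilde A_{sj}$, $b_j=\frac1{n-1}\sum_s\tilde B_{sj}$ and $\lambda=n/(n-1)$. Since $A^n=A$, $B^n=B$ and $\E(A)=0$,
\begin{align*}
dCov^{n,n}(\Xn,\Yn)&=\frac1{n(n-1)}\sum_{i\neq j}(\tilde A_{ij}-a_j)(\tilde B_{ij}-b_i)\\
&=\lambda S_1-2\lambda^2S_3+\lambda^3(S_2-S_3/n),
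\end{align*}
where
\[
S_1=\frac1{n^2}\sum_{i,j}\tilde A_{ij}\tilde B_{ij},\qquad
S_2=\frac1{n^4}\sum_{i,j}\tilde A_{ij}\sum_{i,j}\tilde B_{ij},\qquad
S_3=\frac1{n^3}\sum_{i,j,s}\tilde A_{ij}\tilde B_{is}.
\]
The strong law for U-statistics \cite[Section~5.4]{Serfling} states that the average of an integrable function over all tuples of \emph{iid} observations with distinct indices converges almost surely to its mean. The products above are integrable by Cauchy--Schwarz. Terms with a repeated index vanish, except those with $j=s$ in $S_3$, which contribute $S_1/n$. Hence $S_1$, $S_2$ and $S_3$ converge to
\[
E(\|X-X'\|\,\|Y-Y'\|),\qquad E\|X-X'\|\;E\|Y-Y'\|,\qquad E(\|X-X'\|\,\|Y-Y''\|)
\]
respectively. This gives the first limit. Applying it to $(X,X)$ and $(Y,Y)$ gives the other two.
\end{proof}

\subsection*{Theorem~\ref{thm:main}}
\begin{proof}
\textbf{(a)}: This is the standard exchangeability argument \cite{Hoeffding52,BS}. In a list of $m$ numbers, call an entry extreme if at most $\alpha m$ entries are at least as large. Considering the smallest extreme entry shows that at most $\alpha m$ entries are extreme.

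Let $\sigma_0$ be a further independent uniform permutation. Under $H_0$, replacing $\Yn$ by $\Yn^{\sigma_0}$ does not change the law of either p-value. After this replacement, condition on $(\Xn,\Yn)$. The event $\pv_n\leq\alpha$ says that the uniformly chosen entry $\sigma_0$ of the list $(c^*(\Xn,\Yn^\sigma))_\sigma$ is extreme. The event $\hat\pv_n\leq\alpha$ says that the first entry is extreme in the list for $\sigma_0,\sigma_0\sigma_1,\ldots,\sigma_0\sigma_r$, and these permutations are \emph{iid}. Both events therefore have probability at most $\alpha$.

\textbf{(b)}: By Lemma~\ref{lem:global} and the first half of (\ref{eq:cutoff}), almost surely the global variances eventually exceed $\epsilon_n$. The lower bound in (\ref{eq:sandwich}) then gives
\[
\liminf_{n\to\infty}c^*(\Xn,\Yn)\geq dCorr(X,Y)>0.
\]
Whenever $c^*(\Xn,\Yn)>0$, the upper bound in (\ref{eq:sandwich}) for the permuted data, Markov's inequality and Theorem~\ref{thm:max} give
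\[
\pv_n\leq P_\sigma\Big(\max_{k,l}|dCov^{k,l}(\Xn,\Yn^\sigma)|\geq\epsilon_n\,c^*(\Xn,\Yn)\Big)
\leq\frac{8(2+\log n)^4\,\|A\|^2\|B\|^2}{n\,\epsilon_n^2\;c^*(\Xn,\Yn)^2}.
\]
As $\|A\|$ and $\|B\|$ stay bounded, this is the stated rate, and it tends to $0$ by the second half of (\ref{eq:cutoff}).

Finally, $\alpha(r+1)\geq1$, so $\hat\pv_n>\alpha$ forces $H\geq\lfloor\alpha(r+1)\rfloor\geq\alpha r/2$. Since $E(H)=rE(\pv_n)$, this has probability at most $2E(\pv_n)/\alpha$, which tends to $0$ by bounded convergence.
\end{proof}

\section{A Counterexample for Small Cutoffs}
\label{sec:example}

\subsection*{Proposition~\ref{prop:example}}
\begin{proof}
Minimal ranks are consecutive, as in \cite{SPV}: the distinct values in a column receive ranks $1,2,\ldots$. We choose $X$ so that the local variance at scale $2$ tends to $0$ although $\|A^2\|$ does not, and then compare the observed and permuted statistics.

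\textbf{(i) The distribution.} Let $e_j,f_j,g_j$, $j\in[M]$, be an orthonormal basis of $\Real^{3M}$. The law $\mu$ of $X$ spreads mass $1-s$ evenly over the \emph{outer} points $4e_j$, and mass $s$ evenly over the \emph{inner} points $2f_j\pm g_j$. Put $D=\sqrt{32}$, $d=\sqrt{21}$ and $h=\sqrt{10}$. The distances from an outer point are $0<d<D$, and those from an inner point are $0<2<h<d$. Once every point has been sampled, all scales $k\geq4$ coincide.

Let $m(x)=E\|x-X\|$. Let $a^k(y,x)$ equal $\|y-x\|-m(x)$ if $y$ has rank at most $k$ from $x$, and $0$ otherwise. For $k,l\leq4$ put
\[
C_{kl}(\mu)=Cov\big(a^k(X',X),\,a^l(X,X')\big).
\]
This is a polynomial of degree at most $6$ in the masses, and $dCov^{k,l}(\Xn,\Xn)=C_{kl}(\hat\mu)+\mathcal{O}(1/n)$ for the empirical law $\hat\mu$.

Take $s=z/\sqrt M$ with $z>0$, write $a=z(D-d)$ and $b=z(d-h)$, and note that $b>a$. Up to $\mathcal{O}(1/M)$, the function $m$ equals $D-s(D-d)$ at outer points and $d-s(d-h)$ at inner points. Hence, as $M\to\infty$,
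\begin{align*}
MC_{kl}\to{}& D^2+(a^2+b^2)\,\I(k,l\geq3)\\
&-ab\,\big\{\I(k\geq2,\,l=4)+\I(k=4,\,l\geq2)\big\}-a^2\,\I(k=l=2).
\end{align*}
The four terms come from equal outer points, distinct points of the same type, points of different types, and the product of the means.

The polynomials $MC_{kl}$ in $z$ have bounded degree, so their coefficients converge. The limit $D^2-a^2$ of $MC_{22}$ has a simple zero at $z_0=D/(D-d)$. For large $M$, then, $C_{22}$ has a simple zero $z_M$, with $z_M\to z_0$. At $z=z_M$ and for large $M$, the displayed limit gives
\[
C_{22}=0,\qquad C_{11},C_{33},C_{44}>0,\qquad C_{24}<0,\qquad C_{1l}<\sqrt{C_{11}C_{ll}}\quad(l=3,4).
\]

The row mean $E\,a^k(x,X)$ and the column mean $E\,a^k(X,x)$ depend only on the type of $x$. Let $u_k$ and $v_k$ be their respective differences, outer minus inner. As $M\to\infty$,
\[
u_1=v_1\sim-D/M,\qquad u_2,u_3,u_4\to D-d,\qquad v_2\sim-s(D-d),\qquad v_3\to0,\qquad v_4=0.
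\]
So for large $M$ the numbers $\kappa_{kl}=u_kv_l+v_ku_l$ satisfy
\[
\kappa_{12},\ \kappa_{13},\ \kappa_{14},\ \kappa_{22},\ \kappa_{24}<0,\qquad \kappa_{44}=0.
\]
Fix such an $M$, with $z=z_M$. From now on $n\to\infty$, and we discard events of probability tending to $0$.

\textbf{(ii) The observed statistic.} The zero is simple and all masses are positive, so by the delta method $\sqrt n\,dVar^2(\Xn)$ has a non-degenerate centered normal limit. The event
\[
\Omega_n=\{n^{-1/2}\leq dVar^2(\Xn)\leq2n^{-1/2}\}
\]
thus has positive limiting probability. On it, neither choice of cutoff removes a scale, and $dCorr^{k,k}(\Xn,\Xn)=1$ for all $k$. By (i), a local correlation can exceed $1$ only at $(1,2)$, at $(2,3)$, in $\{3\}\times\{4,\ldots,n\}$, or at the mirror images of these. That makes $2n-2<2n$ scales, so $c^*(\Xn,\Xn)=1$.

\textbf{(iii) The permuted statistic.} Let $\nu_{xy}$ be the fraction of indices $i$ with $(x_i,x_{\sigma(i)})=(x,y)$, and put $\Delta_{xy}=\nu_{xy}-\hat\mu_x\hat\mu_y$. The matrix $\Delta$ has zero row and column sums. Its entries are $\mathcal{O}_P(n^{-1/2})$, because each $n\nu_{xy}$ is hypergeometric given the data. Let $W$ be the sum of $\Delta_{xy}$ over outer $x$ and $y$, and let $\hat a^k$ be $a^k$ computed under $\hat\mu$. Expanding to first order in $\Delta$,
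\begin{align*}
dCov^{k,l}(\Xn,\Xn^\sigma)
&=\sum_{x,y,x',y'}(\nu_{xy}\nu_{x'y'}-\hat\mu_x\hat\mu_y\hat\mu_{x'}\hat\mu_{y'})\,\hat a^k(x,x')\,\hat a^l(y',y)+\mathcal{O}(1/n)\\
&=\kappa_{kl}W+\mathcal{O}_P(1/n).
\end{align*}
Given the data, $\sqrt nW$ tends in law to $\mathcal{N}(0,s^2(1-s)^2)$ by the hypergeometric central limit theorem. Hence $\Omega_n\cap\{\kappa_{22}W\geq3n^{-1/2}\}$ has a limiting probability $\delta>0$.

On this event the permuted correlation at $(2,2)$ exceeds $1$, and the global one is $\mathcal{O}_P(1/n)$. Moreover, the correlations are at least a positive multiple of $n^{-1/2}$ on
\[
\{(2,2),(1,2),(1,3)\}\cup\big(\{1,2\}\times\{4,\ldots,n\}\big)
\]
and on its mirror image. Together these form a connected set of $4n-7\geq2n$ scales. Only $2n-2$ other scales lie outside the global block $\{4,\ldots,n\}^2$. The largest region therefore contains $(2,2)$, and $c^*(\Xn,\Xn^\sigma)>1=c^*(\Xn,\Xn)$.

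It follows that $\liminf E(\pv_n)\geq\delta$. Since $E(\pv_n)\leq\alpha+P(\pv_n>\alpha)$, every $\alpha<\delta$ has the stated property.
\end{proof}

\end{document}
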